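\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\te}{\tau_{\rm e}}
\newcommand{\tg}{\tau_{\rm g}}

\title{AEGD at Every Step Size:\\ Exact Thresholds and Energy-Free Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rates that Liu and Tian proved for adaptive gradient descent with energy (AEGD) involve the energy variable of the run, which may vanish. We remove this dependence. Let $f$ be $L$-smooth, and let $\rho^2$ be the ratio of the initial to the minimal value of the shifted objective. The largest step size at which element-wise AEGD works in every dimension is exactly $2/(L\rho)$. Below it we obtain explicit, dimension-free rates, and above it the method can stall on a strongly convex quadratic. The earlier guarantee in dimension $n$ was at most $4/(nL\rho^2)$. We also find the exact threshold of global AEGD under a one-sided curvature bound. For an arbitrary step size and a Polyak--\L ojasiewicz objective, we show that the energy stays positive, decays exactly like $1/k$, or decays geometrically while the method stalls. This decides the threshold conjecture of Liu and Tian for such objectives. Convergence persists up to and including the first threshold, but there can be arbitrarily many thresholds, even for $f(x)=x^2$.
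\end{abstract}

\section{Introduction}
Consider the problem
\[
\min_{\theta\in\R^n} f(\theta),
\]
where $f$ is smooth, possibly non-convex, and has a finite infimum $f^*$. Gradient descent (GD) can diverge on this problem when its step is too long. Liu and Tian \cite{LT} proposed a remedy, AEGD. One picks $c$ with $f^*+c>0$, puts $g=\sqrt{f+c}$, and iterates
\begin{equation}\label{global}
r_{k+1}=\frac{r_k}{1+2\eta\|\nabla g(\theta_k)\|^2},\qquad
\theta_{k+1}=\theta_k-2\eta r_{k+1}\nabla g(\theta_k),\qquad r_0=g(\theta_0).
\end{equation}
This is the \emph{global} scheme. The \emph{element-wise} scheme, used in their experiments, keeps one energy $r_{k,i}$ per coordinate.

The energy decreases for every base step size $\eta>0$, but this alone does not give convergence. The main convergence theorem of \cite{LT} (Theorem 3.3 there, and Theorem 3.9 for the element-wise scheme) is an a posteriori statement. It assumes that the effective steps eventually fall below about $1/L$. It then bounds the error by quantities of the form $e^{-Ckr_k}$ or $C/(kr_k)$. This leaves the following question.

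\medskip
{\sl For which $\eta$ is AEGD guaranteed to converge, and what is its actual rate for an arbitrary $\eta$?}
\medskip

On numerical evidence, Liu and Tian conjectured that each problem has a single threshold between success and failure, and that the energy decays like $1/k$ at the threshold \cite[Remark 3.5 and Section 5.1]{LT}.

\subsection{Main Contributions}
Put $\rho=\sqrt{(f(\theta_0)+c)/(f^*+c)}$.
\begin{itemize}
\item The exact dimension-free threshold of the element-wise scheme is $2/(L\rho)$. For the global scheme we find the exact threshold over functions with curvature at most $L$ (Theorem \ref{thm:sharp}).
\item Below these thresholds we prove rates that contain neither $r_k$ nor $n$ and assume nothing about the trajectory (Theorem \ref{thm:rates}).
\item For every $\eta>0$ we classify the runs on Polyak--\L ojasiewicz (PL) objectives and find the rate in the critical case (Theorem \ref{thm:tri}). The element-wise scheme needs a blockwise PL condition, which strongly convex functions satisfy. Theorem \ref{thm:convex} treats the global scheme on convex objectives.
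\item We prove the convergence assertion of the threshold conjecture and give a condition under which its $1/k$ assertion holds. We show that the $1/k$ assertion and the uniqueness of the threshold both fail in general (Section \ref{sec:conj}).
\end{itemize}

\subsection{Further Related Work}
Lemmas 3.7 and 3.11 of \cite{LT} assume a bounded gradient. They keep the energy positive for $\eta$ below a number that is at most $4/(L\rho^2)$ for the global scheme, and at most $4/(nL\rho^2)$ for the element-wise one. Liu, Nurbekyan, Tian and Yang \cite[Lemma 2.2]{LNTY} obtain the global range $\eta<4/(L\rho^2)$ without a gradient bound. Feng and Liu \cite[Lemma 3.3]{FL} extend it to other energy functions, and also prove rates under a Kurdyka--\L ojasiewicz condition. Their results for arbitrary $\eta$ fix $r_0$ and then take $c$ large, so they do not cover the initialization in \eqref{global}. These are the widest ranges for AEGD that we know of.

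The loss of consistency between $r_k$ and $g(\theta_k)$ has motivated relaxed schemes \cite{LSZ,ZZSL}, and momentum is added in \cite{LT22}. Here the algorithm is left unchanged.

We borrow several tools. The identities of Section \ref{sec:alg} are from \cite{LT}, and their combination with the descent inequality for $f$ follows \cite{LNTY,FL}. The convex estimates are quasi-Fej\'er arguments; see \cite{CV}. Lemma \ref{lem:partial} is a form of a known property of partial minimization under the PL condition \cite{NSH}, based on the error bound in \cite{KNS}. The example with constant gradient along the iterates is modeled on the worst case for GD in \cite{AKZ}. The new ingredients are a barrier in the $(r,g)$-plane (Lemma \ref{lem:barrier}) and an estimate for blocks with little energy (Lemma \ref{lem:frozen}).

\subsection{Organization}
Section \ref{sec:alg} puts both schemes in one form. Section \ref{sec:theory} states the thresholds and rates, Section \ref{sec:conj} treats the conjecture, and Section \ref{sec:concl} lists what remains open. The longer proofs are in Appendix \ref{app}.

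\subsection{Notation}
Norms are Euclidean, and $[m]=\{1,\dots,m\}$. We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. We call a differentiable $f$ \emph{upper $L$-smooth} if it satisfies the weaker condition
\[
f(\theta+\Delta)\le f(\theta)+\langle\nabla f(\theta),\Delta\rangle+\tfrac L2\|\Delta\|^2 .
\]
It is \emph{PL} with constant $\mu>0$ if $\|\nabla f\|^2\ge2\mu(f-f^*)$. We write
\[
g_k=g(\theta_k),\quad g_*=\sqrt{f^*+c},\quad w_k=f(\theta_k)-f^*,\quad p_k=\nabla f(\theta_k),\quad h=\eta L/2,
\]
so that $\rho=g_0/g_*$. Finally, $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants.

\section{AEGD in Block Form}\label{sec:alg}
Split the coordinates into $m$ blocks. A subscript $i\in[m]$ or $U\subset[m]$ selects the corresponding blocks of a vector. Starting from $r_{0,i}=g_0$, let
\begin{equation}\label{scheme}
s_{k,i}=\frac{\eta\|p_{k,i}\|^2}{2g_k^2},\quad
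r_{k+1,i}=\frac{r_{k,i}}{1+s_{k,i}},\quad
\eta_{k,i}=\frac{\eta r_{k+1,i}}{g_k},\quad
\theta_{k+1,i}=\theta_{k,i}-\eta_{k,i}p_{k,i}.
\end{equation}
For $m=1$ this is \eqref{global}, and we drop the index $i$. For $m=n$ it is the element-wise scheme. Each energy decreases to a limit $r_i^*\ge0$.

Put $\delta_{k,i}=r_{k,i}-r_{k+1,i}=s_{k,i}r_{k+1,i}$ and $\Delta_k=\theta_{k+1}-\theta_k$. Then
\begin{equation}\label{ident}
\begin{aligned}
-\langle p_{k,i},\Delta_{k,i}\rangle&=\eta_{k,i}\|p_{k,i}\|^2=2g_k\delta_{k,i},\\
\|\Delta_{k,i}\|^2&=2\eta r_{k+1,i}\delta_{k,i}\le\eta(r_{k,i}^2-r_{k+1,i}^2).
\end{aligned}
\end{equation}
For upper $L$-smooth $f$ this gives
\begin{equation}\label{step}
g_{k+1}^2-g_k^2+2g_k\sum_i\delta_{k,i}\le 2h\sum_i r_{k+1,i}\delta_{k,i}.
\end{equation}
The right sides sum to at most $mhg_0^2$. Hence $g_k\le\bar g:=g_0\sqrt{1+mh}$, and $w_k$ has a limit $w_\infty$. Since $g_*\le g_k\le\bar g$,
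\begin{equation}\label{equiv}
r_i^*>0\iff\sum_k s_{k,i}<\infty\iff\sum_k\|p_{k,i}\|^2<\infty .
\end{equation}
If $f$ is $L$-smooth, \eqref{step} also bounds the absolute value of its left side, and
\begin{equation}\label{sbound}
\|p_k\|^2\le2Lw_k,\qquad \sum_i s_{k,i}\le \eta Lw_k/g_k^2\le\eta L .
\end{equation}

We call a run, or its step size,
\begin{itemize}
\item \emph{regular} if $\min_i r_i^*>0$;
\item \emph{critical} if $\min_i r_i^*=0$ and $w_\infty=0$;
\item \emph{stalled} if $\min_i r_i^*=0$ and $w_\infty>0$.
\end{itemize}
By \eqref{equiv}, $p_k\to0$ in a regular run. For a PL function, therefore, $w_\infty>0$ already implies stalling.

\section{Theoretical Results}\label{sec:theory}

\subsection{Behavior of the energy}
Define
\[
\phi(h)=\sqrt h\,\exp\Big(-\frac12\int_0^\infty\frac{dt}{t^2+t+h}\Big),\qquad
\te=\frac{2}{L\rho},\qquad \tg=\frac2L\,\phi^{-1}\Big(\frac1\rho\Big).
\]
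The function $\phi$ is an increasing bijection of $(0,\infty)$. It comes from the continuous analogue of equality in \eqref{step},
\begin{equation}\label{ode}
G'(r)=1-\frac{hr}{G(r)}\quad(0<r\le g_0),\qquad G(g_0)=g_0 .
\end{equation}
Differentiation shows that the solution is the curve
\[
r=g_0\exp\Big(-\int_1^u\frac{v\,dv}{v^2-v+h}\Big),\qquad G=ur,\qquad 1\le u<\infty .
\]
Since $G'=1-h/u$, the function $G$ is concave, $G(r)\ge r$, and $1-h\le G'\le1$. Writing $v=\frac12(2v-1)+\frac12$ in the numerator and letting $u\to\infty$ gives $G(0)=\phi(h)g_0$. Integrating \eqref{ode} gives $G(0)=h\int_0^{g_0}r/G(r)\,dr$. Thus $\phi(h)<h$, and so $\tg>\te$.

The solution $G$ bounds the discrete iteration, however long the individual steps are.

\begin{lemma}[Energy barrier]\label{lem:barrier}
Let $f$ be upper $L$-smooth. Suppose that $m=1$ or $\eta\le\te$. Then, for all $k$ and $i$,
\[
g_k\le G(r_{k,i})\le r_{k,i}+\phi(h)g_0 .
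\]
\end{lemma}

\begin{proof}
The second inequality follows from $G'\le1$. We prove the first by induction, the case $k=0$ being an equality. Fix $i$ and write $r=r_{k,i}$, $r'=r_{k+1,i}$ and $\delta=r-r'$.

If $\eta\le\te$, then $hr_{k+1,l}\le hg_0\le g_*\le g_k$ for every block $l$. The blocks $l\ne i$ can then be dropped from \eqref{step}. So under either hypothesis
\[
g_{k+1}^2\le g_k(g_k-2\delta)+2hr'\delta .
\]
We may assume $\delta>0$. We have $(G^2)'(t)=2G(t)-2ht$, and $G(t)\le G(r)+(h-1)(r-t)$ for $t\le r$. Therefore
\[
G(r')^2=G(r)^2-2\int_{r'}^rG(t)\,dt+2hr'\delta+h\delta^2\ge(G(r)-\delta)^2+2hr'\delta .
\]
It remains to check that $g_k(g_k-2\delta)<(G(r)-\delta)^2$. If $g_k\le2\delta$, this holds because $G(r)-\delta\ge r'>0$. Otherwise $0<g_k-\delta\le G(r)-\delta$, and the left side equals $(g_k-\delta)^2-\delta^2$. Hence $g_{k+1}<G(r')$.
\end{proof}

\begin{theorem}[Exact step size thresholds]\label{thm:sharp}
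Fix $L>0$ and $g_0>g_*>0$, and consider all problems with these values of $g(\theta_0)$ and $\inf g$.

(i) If $\eta\le\te$, every run on an upper $L$-smooth function is regular, for any dimension and any blocks. If $\eta>\te$, the element-wise scheme stalls on some $L$-smooth, strongly convex quadratic problem.

(ii) If $\eta\le\tg$, every run of the global scheme on an upper $L$-smooth function is regular. If $\eta>\tg$, there is an upper $L$-smooth $f\in C^\infty(\R)$ for which $r^*=0$ and $f'(\theta_k)$ is a nonzero constant. If $\eta>2\tg$, this $f$ can be taken $L$-smooth.
\end{theorem}
The proof is in Appendix \ref{app:sharp}.

\begin{remark}
1. The threshold $\te$ equals $n\rho/2$ times the earlier element-wise bound $4/(nL\rho^2)$. The dimension of the counterexample in (i) depends on $\eta L$ and $\rho$.

2. The threshold $\tg$ exceeds $4/(L\rho^2)$ for every $\rho$. Indeed, for $h\le2$ the integral defining $\phi$ exceeds $\int_0^\infty\frac{dt}{(t+1)(t+2)}=\log2$. Hence $\phi(h)^2<h/2$, and we may take $h=2/\rho^2$. The gain is also larger than $\rho/2$, since $\tg>\te$. As $\rho\to1$, $L\tg\to2\phi^{-1}(1)\approx4.70$.
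\end{remark}

\subsection{Convergence rates below the thresholds}
Set
\[
\underline\eta=\frac{(1-\rho\phi(h))\,\eta}{1+\eta L},\qquad
\kappa=\Big(1-\frac\eta\te\Big)\underline\eta .
\]
For $\eta<\te$ we have $\kappa\ge\frac13(1-\eta/\te)^2\eta$. When a minimizer $\theta^*$ is given, put $d_k=\|\theta_k-\theta^*\|$.

\begin{theorem}[Energy-free convergence rates]\label{thm:rates}
Let $f$ be $L$-smooth and $\eta<\te$. For any blocks, $w_k$ is non-increasing and $\sum_k\|p_k\|^2\le w_0/\kappa$. In addition:

(i) If $f$ is PL, then $w_k\le e^{-2\mu\kappa k}w_0$, and $\theta_k$ converges linearly to a minimizer.

(ii) If $f$ is convex with a minimizer, then $w_k\le D^2/(\kappa k)$. Here $D^2=d_0^2$ for $m=1$, and $D^2=\rho^{\eta/\kappa}d_0^2$ in general.

(iii) If $f$ is $\alpha$-strongly convex, then $d_k\le\sqrt{L/\alpha}\,e^{-\alpha\kappa k}d_0$.

For $m=1$ and the larger range $\eta<\tg$, one has $\sum_k\|p_k\|^2\le4g_0^2/\underline\eta$. In this range $\sum_kw_k$ is at most $2g_0^2/(\mu\underline\eta)$ in case (i), and at most $(d_0^2+\eta g_0^2)/(2\underline\eta)$ in case (ii).
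\end{theorem}
The proof is in Appendix \ref{app:rates}.

\begin{remark}
At $\eta=1/(L\rho)$ the exponent $2\mu\kappa$ is at least $\mu/(4L\rho)$ for both schemes. Theorem 3.9 and Lemma 3.11 of \cite{LT}, applied from the first iterate, give at best $\mu/(nL\rho^3)$. Part (ii) also removes the trajectory-dependent factor $\max_jd_j^2$ from their element-wise convex estimate.
\end{remark}

\subsection{Convergence rates for every step size}
For $U\subset[m]$, let $f_U(\theta)$ be the infimum of $f$ over the blocks in $U$, with the other blocks fixed at their values in $\theta$. We say that $f$ is \emph{PL along $U$} if
\[
\|\nabla_Uf\|^2\ge2\mu(f-f_U).
\]
It is \emph{block PL} if this holds for every $U$. For $m=1$ this is just the PL condition. Strongly convex functions and linear least squares objectives of any rank are block PL for any blocks.

Fix numbers $L_i$ such that $f(\theta+\Delta)\le f(\theta)+\langle\nabla f(\theta),\Delta\rangle+\frac12\sum_iL_i\|\Delta_i\|^2$. One may always take $L_i=L$. We call a run \emph{stable} if
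\[
\eta L_ir_i^*<2g_*\qquad\text{for all }i .
\]
When $w_\infty=0$, this is the usual GD condition on the limiting effective steps.

\begin{theorem}[The three regimes]\label{thm:tri}
Let $f$ be $L$-smooth and block PL, and let $\eta>0$ be arbitrary.

(i) In a regular run $\sum_kw_k<\infty$. If the run is also stable, $w_k\to0$ linearly.

(ii) In a critical run, let $R_k$ be the sum of the energies $r_{k,i}$ with $r_i^*=0$. Then
\[
R_k\asymp\frac1k,\qquad w_k=(2g_*+o(1))R_k+e_k,
\]
where $e_k\ge0$ is summable. If the run is stable, $w_k\asymp1/k$. For $m=1$ we always have $e_k=0$ and
\begin{equation}\label{const}
\frac{g_*^2}{\eta L}\le\liminf_{k\to\infty}kw_k\le\limsup_{k\to\infty}kw_k\le\frac{g_*^2}{\eta\mu}.
\end{equation}

(iii) In a stalled run, $\min_ir_{k,i}\to0$ geometrically and $\liminf_k\|p_k\|>0$.
\end{theorem}
The proof is in Appendix \ref{app:tri}.

\begin{remark}
Remark 3.5 of \cite{LT} notes that the energy-dependent bounds remain useful if $r_k\to0$ more slowly than $1/k$. Theorem \ref{thm:tri} shows that this never happens for PL objectives. In a critical run the method converges although $e^{-Ckr_k}$ does not tend to zero. For strongly convex $f$, the estimates for $w_k$ carry over to $d_k^2$.
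\end{remark}

\begin{theorem}[Convex objectives]\label{thm:convex}
Let $m=1$, and let $f$ be convex and $L$-smooth with a minimizer. For every $\eta>0$ the iterates converge, and
\begin{equation}\label{fejer}
2\sum_k\eta_kw_k\le d_0^2+\eta g_0^2 .
\end{equation}
In a regular run $\sum_kw_k<\infty$. In a critical run $w_k\sim2g_*r_k=o(k^{-1/2})$. In a stalled run $r_k\to0$ geometrically.
\end{theorem}
The proof is in Appendix \ref{app:rates}.

\section{The Threshold Conjecture}\label{sec:conj}
Fix $f$, $c$ and $\theta_0$. The conjecture in \cite[Section 5.1]{LT}, which does not specify a class of objectives, asks for a number $\tilde\eta$ with four properties:
\begin{itemize}
\item[(C1)] every $\eta<\tilde\eta$ is regular;
\item[(C2)] $f(\theta_k)\to f^*$ for every $\eta\le\tilde\eta$;
\item[(C3)] $\min_ir_{k,i}=O(1/k)$ at $\eta=\tilde\eta$;
\item[(C4)] no $\eta>\tilde\eta$ is regular.
\end{itemize}
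The only candidate is
\[
\tilde\eta=\inf\{\eta>0:\ \eta\text{ is not regular}\}.
\]
It satisfies (C1) by definition, and $\tilde\eta\ge\te$ by Theorem \ref{thm:sharp}.

\begin{theorem}[The first threshold]\label{thm:first}
Let $f$ be $L$-smooth and block PL. The set of stalled step sizes is open, so (C2) holds. If $\tilde\eta<\infty$, the run at $\tilde\eta$ is either critical, in which case (C3) holds, or regular and unstable.
\end{theorem}

The next result shows that both alternatives occur, and that (C4) fails.

\begin{proposition}[Examples]\label{prop:ex}
Let $c=1$.

(i) Let $f(\theta)=\frac12\theta^\top H\theta$ with $H$ positive definite. Suppose $e\neq0$ is not an eigenvector of $H$. For the global scheme with $\theta_0=\lambda e$ and $\lambda$ large, $\tilde\eta$ is finite and critical.

(ii) There are a strongly convex, $L$-smooth $f\in C^2(\R^2)$ and a point $\theta_0$ for which $\tilde\eta$ is finite and regular, for both schemes. Thus (C3) can fail.

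(iii) Let $f(x)=x^2$ and $N\ge1$. For all large $x_0$, the step sizes $\frac12x_0^{1/k}$, $1\le k\le N+1$, are stalled, and there is a regular step size between any two consecutive ones. After a smooth, strongly convex modification of $f$ near $0$, the same holds with open intervals of regular step sizes.
\end{proposition}
These two results are proved in Appendices \ref{app:first} and \ref{app:ex}.

\section{Conclusions}\label{sec:concl}
We have replaced the energy-dependent estimates for AEGD by explicit ones, located the worst-case thresholds, and described the runs beyond them. Three questions remain open. For the global scheme on $L$-smooth functions, as opposed to upper $L$-smooth ones, we only place the worst-case threshold in $[\tg,2\tg]$. We do not determine the element-wise threshold in a fixed dimension. Finally, for regular but unstable runs we prove summability of the optimality gap, and not a linear rate.

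\appendix
\section{Technical Proofs}\label{app}

\subsection{Two lemmas on partial minimization}
Throughout this subsection $f$ is $L$-smooth.

\begin{lemma}\label{lem:partial}
Let $f$ be PL along $U$, and put $V=[m]\setminus U$. There is $C_0=C_0(L,\mu)$ such that
\[
\big|f_U(\theta+\Delta)-f_U(\theta)-\langle\nabla_Vf(\theta),\Delta_V\rangle\big|
\le C_0\|\Delta_V\|\big(\|\nabla_Uf(\theta)\|+\|\Delta_V\|\big).
\]
\end{lemma}

\begin{proof}
Along the gradient flow of an $L$-smooth PL function $F$, we have $\frac{d}{dt}\sqrt{F-F^*}\le-\sqrt{\mu/2}\,\|\nabla F\|$. The flow from $x$ therefore has length at most $\sqrt{2(F(x)-F^*)/\mu}\le\|\nabla F(x)\|/\mu$, and it converges to a minimizer.

Write $\theta=(x,y)$ according to $U$ and $V$, and put $y'=y+\Delta_V$. By the previous paragraph, $f(\cdot,y)$ and $f(\cdot,y')$ have minimizers $\bar x$ and $\bar x'$ within distance $a=(\|\nabla_Uf(\theta)\|+L\|\Delta_V\|)/\mu$ of $x$. Moreover
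\[
f(\bar x',y')-f(\bar x',y)\le f_U(\theta+\Delta)-f_U(\theta)\le f(\bar x,y')-f(\bar x,y).
\]
Each outer term is within $L\|\Delta_V\|(a+\|\Delta_V\|)$ of $\langle\nabla_Vf(\theta),\Delta_V\rangle$.
\end{proof}

The next lemma says that blocks with little energy cannot help much in the remainder of the run.

\begin{lemma}\label{lem:frozen}
Fix $k$ and $0<t\le g_0$. Put $U_j=\{i:r_{j,i}>t\}$, and suppose that $f$ is PL with constant $\mu$ along $U_j$ for all $j\ge k$. Then
\begin{equation}\label{frozen}
f_{U_k}(\theta_k)-f^*\le w_\infty+Cm^2t\Big(1+\sum_i\Lambda_i\Big),\qquad
\Lambda_i=\sum_{j\ge k:\ i\in U_j}s_{j,i}.
\end{equation}
The constant $C$ depends only on $\eta,L,\mu,g_0$, and is locally bounded in $\eta$. Furthermore
\begin{equation}\label{Lambda}
\Lambda_i\le\eta L+(1+\eta L)\log^+(r_{k,i}/t).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{sbound}, $s_{j,i}\le(1+\eta L)\log(r_{j,i}/r_{j+1,i})$. Sum this over the $j\ge k$ with $r_{j+1,i}>t$. At most one more index contributes to $\Lambda_i$, which proves \eqref{Lambda}.

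Let $V_j=[m]\setminus U_j$, $a_j=\|p_{j,U_j}\|$ and $b_j=\|\Delta_{j,V_j}\|$. Since $U_{j+1}\subset U_j$, we have $f_{U_{j+1}}\ge f_{U_j}$. Lemma \ref{lem:partial} and \eqref{ident} give
\[
f_{U_{j+1}}(\theta_{j+1})-f_{U_j}(\theta_j)\ge-2\bar g\sum_{i\in V_j}\delta_{j,i}-C_0b_j(a_j+b_j).
\]
A block in $V_j$ has energy at most $t$ from time $j$ on. Hence
\[
\sum_{j\ge k}\sum_{i\in V_j}\delta_{j,i}\le mt,\qquad
\sum_{j\ge k}b_j^2\le\eta mt^2,\qquad
\sum_{j\ge k}a_j^2\le\frac{2\bar g^2}{\eta}\sum_i\Lambda_i .
\]
Sum over $j$, and use Cauchy--Schwarz and $f_{U_j}\le f$. This bounds $f_{U_k}(\theta_k)-f^*-w_\infty$ by
\[
2\bar gmt+C_0\bar gt\Big(2m\sum_i\Lambda_i\Big)^{1/2}+C_0\eta mt^2 .
\]
Since $\bar g=g_0\sqrt{1+mh}$, \eqref{frozen} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\emph{Sufficiency.} Lemma \ref{lem:barrier} gives $r_i^*\ge g_*(1-\rho\phi(h))$. This is positive when $\eta\le\te$, and when $m=1$ and $\eta<\tg$.

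Now let $m=1$ and $\eta=\tg$. We may assume $p_0\ne0$. The proof of the lemma then gives $g_1<G(r_1)$, with $r_1<g_0$. The function $G_\lambda(r)=\lambda G(r/\lambda)$ solves the same differential equation and satisfies $G_\lambda(r)\ge r$. For $\lambda<1$ close to $1$, we have $r_1\le\lambda g_0$ and $g_1\le G_\lambda(r_1)$. The same induction with $G_\lambda$ gives $r^*\ge g_*-\lambda\phi(h)g_0=(1-\lambda)g_*>0$.

\medskip
\emph{Necessity in (i).} Let $\eta Lg_0>2g_*$. Choose $\beta\in(0,g_0^2-g_*^2)$ and $\epsilon>0$ so small that the conditions
\[
\ell(1+\epsilon^2)<L,\qquad \vartheta:=\frac{2\sqrt{g_*^2+\beta}}{\eta\ell g_0}<1
\]
hold on a nonempty open interval of values $\ell>0$. For $0<\alpha\le L-\ell(1+\epsilon^2)$, define on $\R^{1+N}$
\[
f(x,y)=f^*+\frac\alpha2x^2+\frac\ell2\sum_{l=1}^N\Big(y_l+\frac{\epsilon x}{\sqrt N}\Big)^2 .
\]
This function is strongly convex and $L$-smooth.

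Start with all $y_l$ equal. They then remain equal, with a common energy $r^y$. Put $\xi=\sqrt\alpha\,x$ and $u=\sqrt Ny_l+\epsilon x$. Then
\[
g^2=g_*^2+\tfrac12\xi^2+\tfrac\ell2u^2,\qquad
\partial_xf=\sqrt\alpha\,\xi+\epsilon\ell u,\qquad
\partial_{y_l}f=\ell u/\sqrt N .
\]
Take $\xi_0^2/2=\beta$ and $\ell u_0^2/2=g_0^2-g_*^2-\beta$. The recursion for $(\xi,u,r^x,r^y)$ is closed, and it extends continuously to $\alpha=0$.

We first study it at $\alpha=0$. There $\xi_k=\xi_0$, and $E_k=\ell u_k^2/2$ satisfies
\[
E_{k+1}=M_k^2E_k,\quad
M_k=1-\frac{\eta\ell}{g_k}(r^y_{k+1}+\epsilon^2r^x_{k+1}),\quad
s_k^y=\frac{\eta\ell E_k}{Ng_k^2},\quad s_k^x=\epsilon^2Ns_k^y .
\]
With $E_0$ fixed, each $M_k$ is a real analytic function of $\ell\in(0,\infty)$ that tends to $1$ as $\ell\to0$. So it has countably many zeros. Fix an admissible $\ell$ for which $M_k\ne0$ for all $k$ and $N$.

We claim that $\lim r_k^y\le\vartheta g_0$. If the limit is positive, then $s_k^y\to0$, so $E_k\to0$ and $M_k$ converges. Since $E_k>0$ for all $k$, the limit of $M_k$ is at least $-1$. This proves the claim.

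Put $\nu=\epsilon^2/(1+\eta L)$. Since $s_k^x\le\eta L$,
\[
\log(1+s_k^x)\ge\frac{s_k^x}{1+\eta L}\ge\nu N\log(1+s_k^y).
\]
Hence $\lim r_k^x\le g_0\vartheta^{\nu N}$. Put $t=2g_0\vartheta^{\nu N}$, which is at most $g_0$ for large $N$, and choose $k$ with $r_k^x<t$. By continuity, there is an admissible $\alpha>0$ for which $r_k^x<t$ and $\xi_k^2/2>\beta/2$.

Apply Lemma \ref{lem:frozen} to the run with this $\alpha$. For $j\ge k$, the set $U_j$ is either empty or consists of all the $y$-coordinates. We may therefore take $\mu=\ell$, so that $C$ is independent of $N$ and $\alpha$. Also $f_{U_k}(\theta_k)-f^*\ge\xi_k^2/2$, and $\sum_i\Lambda_i=O(N^2)$ by \eqref{Lambda}. Consequently
\[
w_\infty\ge\beta/2-O(N^4\vartheta^{\nu N}),
\]
which is positive for large $N$.

\medskip
\emph{Necessity in (ii).} Let $\eta>\tg$. Choose $\lambda\in(0,L)$ such that $h'=\eta\lambda/2$ satisfies $\phi(h')g_0>g_*$. If $\eta>2\tg$, choose $\lambda<L/2$.

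There is a non-decreasing $\omega\in C^\infty(\R)$ with $\omega=0$ on $(-\infty,0]$, $\omega=\lambda/2$ on $[1,\infty)$, and $\omega''\le L$. To construct $\omega'$, take the tent function on $[0,1]$ with rising slope $L$ and height slightly above $\lambda$. Shrink it slightly, mollify it, and scale it down to area $\lambda/2$. If $\lambda<L/2$, this also gives $|\omega''|\le L$.

Let $G$ solve \eqref{ode} with $h'$ in place of $h$. By concavity, $\min G^2=g_*^2+3b$ with $b>0$. For a small $p>0$, define sequences from $r_0=g_0$ by
\[
r_{k+1}=\frac{r_k}{1+\eta p^2/(2g_k^2)},\qquad
g_{k+1}^2=g_k^2-2(r_k-r_{k+1})(g_k-h'r_{k+1}).
\]
The second formula is an Euler scheme for $Y'=2\sqrt Y-2h'r$, whose solution is $Y=G^2$. While $g_k\ge g_*$, the right side of this equation is uniformly Lipschitz and the mesh is $O(p^2)$. The interval has length at most $g_0$. The discrete Gronwall inequality gives $|g_k^2-G(r_k)^2|=O(p^2)$ uniformly in $k$. For small $p$, it follows inductively that $g_k$ is bounded and $g_k^2\ge g_*^2+2b$ for all $k$. In particular $r_k\to0$.

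Choose $K$ with $2g_Kr_K<b$. Put $x_0=0$, $\ell_k=\eta pr_{k+1}/g_k$, $x_{k+1}=x_k+\ell_k$ for $k<K$, and
\[
f(x)+c=g_0^2-px+\sum_{k<K}\ell_k^2\,\omega\Big(\frac{x-x_k}{\ell_k}\Big).
\]
Then $f'(x_k)=-p$ and $f(x_k)+c=g_k^2$ for $k\le K$. Use this formula up to the point $\bar x>x_K$ at which $f+c=g_*^2+b$. To the right of $\bar x$, continue $f+c$ smoothly with $0\le f''\le L$ and minimum $g_*^2$. This is possible when $p^2<2Lb$. On $[x_k,x_{k+1}]$ we have $f+c\ge g_k^2-O(p^2)>g_*^2$. So $f$ has the required infimum and curvature bounds.

AEGD started at $0$ visits $x_0,\dots,x_K$. While it stays in the linear piece $[x_K,\bar x]$, \eqref{ident} gives
\[
p(\theta_{k+1}-x_K)\le2g_Kr_K<b\le p(\bar x-x_K).
\]
It therefore never leaves that piece. Thus $f'(\theta_k)=-p$ for all $k$, and $r^*=0$. \qed

\subsection{Proofs of Theorems \ref{thm:convex} and \ref{thm:rates}}\label{app:rates}
\emph{Theorem \ref{thm:convex}.} Convexity gives $d_{k+1}^2\le d_k^2-2\eta_kw_k+\|\Delta_k\|^2$, and $\sum_k\|\Delta_k\|^2\le\eta g_0^2$. This proves \eqref{fejer}. It also shows that $d_k$ converges for every choice of minimizer.

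If $w_\infty=0$, any cluster point of the bounded sequence $\theta_k$ is a minimizer, and hence is its limit. If $w_\infty>0$, then $\|p_k\|\ge w_k/d_k$ is eventually bounded below. So $r_k$ and $\|\Delta_k\|\le\sqrt\eta\,r_k$ decay geometrically, and $\theta_k$ again converges.

In a regular run $\eta_k\ge\eta r^*/\bar g$, so $\sum_kw_k<\infty$. In a critical run, summing the two-sided form of \eqref{step} gives
\[
w_k=\sum_{j\ge k}2g_j\delta_j+O(r_k^2)\sim2g_*r_k .
\]
Since $\eta_k\asymp r_k$, \eqref{fejer} gives $\sum_kr_k^2<\infty$. Monotonicity then gives $kr_k^2\to0$. \qed

\medskip
\emph{Theorem \ref{thm:rates}.} In both ranges Lemma \ref{lem:barrier} gives $r_{k,i}\ge(1-\rho\phi(h))g_k$. By \eqref{sbound}, $\eta_{k,i}\ge\underline\eta$.

Let $\eta<\te$. Then $L\eta_{k,i}/2\le h\rho=\eta/\te$, so the descent inequality yields
\begin{equation}\label{descent}
w_{k+1}\le w_k-\kappa\|p_k\|^2 .
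\end{equation}
This proves the gradient bound and the estimate in (i). The iterates converge linearly in (i) because $\|\Delta_k\|\le2\|p_k\|/L\le\sqrt{8w_k/L}$. Part (iii) follows from (i) with $\mu=\alpha$ and $\frac\alpha2d_k^2\le w_k\le\frac L2d_k^2$.

For (ii), put $z_k=\theta_k-\theta^*$. Co-coercivity gives $\langle p_k,z_k\rangle\ge\|p_k\|^2/L$. Since $\eta_{k,i}\le2/L$,
\[
\sum_i\frac{\|z_{k+1,i}\|^2-\|z_{k,i}\|^2}{r_{k+1,i}}
=\frac{\eta}{g_k}\Big(\sum_i\eta_{k,i}\|p_{k,i}\|^2-2\langle p_k,z_k\rangle\Big)\le0 .
\]
For $m=1$ this says $d_{k+1}\le d_k$. In general, $Z_k=\sum_i\|z_{k,i}\|^2/r_{k,i}$ satisfies $Z_{k+1}\le(1+\sum_is_{k,i})Z_k$. By \eqref{descent},
\[
\sum_{k,i}s_{k,i}\le\frac{\eta}{2\kappa}\sum_k\frac{g_k^2-g_{k+1}^2}{g_k^2}\le\frac\eta\kappa\log\rho .
\]
Hence $d_k^2\le g_0Z_k\le\rho^{\eta/\kappa}d_0^2$. In both cases $w_k\le D\|p_k\|$. Then \eqref{descent} gives $1/w_{k+1}\ge1/w_k+\kappa/D^2$ as long as $w_{k+1}>0$, which proves (ii).

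Finally let $m=1$ and $\eta<\tg$. Lemma \ref{lem:barrier} gives $g_k\le2g_0$, so $\underline\eta\sum_k\|p_k\|^2\le\sum_k2g_k\delta_k\le4g_0^2$. The two remaining bounds follow from the PL inequality and from \eqref{fejer}. \qed

\subsection{Proof of Theorem \ref{thm:tri}}\label{app:tri}
Suppose that, for some $k$ and $\gamma>0$,
\begin{equation}\label{margin}
\eta L_ir_{k,i}<2(1-\gamma)g_*\qquad\text{for all }i.
\end{equation}
Such $k$ and $\gamma$ exist in every stable run. The energies decrease, so for all $j\ge k$,
\begin{equation}\label{stabdesc}
w_j-w_{j+1}\ge\gamma\sum_i\eta_{j,i}\|p_{j,i}\|^2\ge2\gamma g_*\sum_i\delta_{j,i}.
\end{equation}

(i) Summability follows from \eqref{equiv} and the PL inequality. The linear rate follows from \eqref{stabdesc} and $\eta_{j,i}\ge\eta r_i^*/\bar g$.

(iii) For large $k$ we have $\|p_k\|^2\ge\mu w_\infty$. So $\sum_is_{k,i}$ is bounded below, and $\prod_ir_{k,i}$ decays geometrically.

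(ii) Let $B=\{i:r_i^*=0\}$, $A=[m]\setminus B$ and $a_k=\|p_{k,A}\|$. Then $\sum_ka_k^2<\infty$ by \eqref{equiv}. Below, constants may depend on the run.

\emph{The optimality gap.} Put $e_k=f(\theta_k)-f_A(\theta_k)$, so that $0\le e_k\le a_k^2/(2\mu)$. Apply Lemma \ref{lem:partial} with $U=A$ to each step $j\ge k$, and sum. We have $f_A(\theta_j)\to f^*$ and $\sum_{j\ge k}\|\Delta_{j,B}\|^2\le\eta R_k^2$. Therefore
\[
\Big|f_A(\theta_k)-f^*-\sum_{j\ge k}2g_j(R_j-R_{j+1})\Big|
\le C_0\sqrt\eta\,R_k\Big(\sum_{j\ge k}a_j^2\Big)^{1/2}+C_0\eta R_k^2=o(R_k).
\]
Since $g_j\to g_*$, this proves $w_k=(2g_*+o(1))R_k+e_k$.

\emph{Lower bound on $R_k$.} By \eqref{sbound}, $R_k\le(1+Cw_k)R_{k+1}$. Hence
\[
\frac1{R_{k+1}}\le\frac{1+Ce_k}{R_k}+C' .
\]
The product $\prod_k(1+Ce_k)$ is finite, so $1/R_k=O(k)$.

\emph{Upper bound on $R_k$.} Apply Lemma \ref{lem:frozen} at a large time $k$, with $t=\epsilon R_k$ and $0<\epsilon<1$. For $i\in A$ we have $\Lambda_i\le\sum_js_{j,i}<\infty$. For $i\in B$ we use \eqref{Lambda} with $r_{k,i}/t\le1/\epsilon$. Since $w_\infty=0$,
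\[
f_{U_k}(\theta_k)-f^*\le C\epsilon\big(1+\log(1/\epsilon)\big)R_k,
\]
with $C$ independent of $k$ and $\epsilon$. Fix $\epsilon$ so that the right side is at most $g_*R_k/2$. For large $k$ we have $w_k\ge g_*R_k$. The PL inequality along $U_k$ then gives $\|p_{k,U_k}\|^2\ge\mu g_*R_k$.

Each $i\in B\cap U_k$ has $r_{k,i}>\epsilon R_k$. Thus, with $\gamma_1=\epsilon\eta/(2\bar g^2(1+\eta L))$,
\[
R_k-R_{k+1}\ge\gamma_1R_k\sum_{i\in B\cap U_k}\|p_{k,i}\|^2\ge\gamma_1R_k(\mu g_*R_k-a_k^2).
\]
It follows that
\[
\frac1{R_{k+1}}\ge\frac1{R_k}+\frac{R_k-R_{k+1}}{R_k^2}\ge\frac{1-\gamma_1a_k^2}{R_k}+\gamma_1\mu g_* .
\]
Take $k_0$ so large that this holds for $k\ge k_0$ and $\gamma_1\sum_{j\ge k_0}a_j^2\le\frac12$. Iterating gives $1/R_k\ge\frac12\gamma_1\mu g_*(k-k_0)$. Hence $R_k\asymp1/k$.

\emph{The remaining assertions.} In a stable run, $w_k$ is eventually non-increasing by \eqref{stabdesc}. So $w_k\le\frac2k\sum_{k/2\le j\le k}w_j=O(1/k)$, and $w_k\asymp1/k$. For $m=1$ the set $A$ is empty, so $e_k=0$, and
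\[
\frac1{r_{k+1}}-\frac1{r_k}=\frac{s_k}{r_k}=(1+o(1))\frac{\eta}{g_*}\,\frac{\|p_k\|^2}{w_k}.
\]
The last quotient lies in $[2\mu,2L]$. Summing and using $w_k\sim2g_*r_k$ gives \eqref{const}. \qed

\subsection{Proof of Theorem \ref{thm:first}}\label{app:first}
For fixed $k$, the state $(\theta_k,r_k)$ depends continuously on $\eta$.

Let $\hat\eta$ be stalled, with limiting gap $W>0$, and put $A=\{i:r_i^*>0\}$. Choose $t\in(0,g_0)$ smaller than every positive $r_i^*$. By \eqref{Lambda}, we can also make the last term of \eqref{frozen} less than $W/4$, for all $k$ and all $\eta$ near $\hat\eta$. Since $p_{k,A}\to0$, there is a $k$ with
\[
r_{k,i}>t\ \ (i\in A),\qquad r_{k,i}<t\ \ (i\notin A),\qquad w_k-\frac{\|p_{k,A}\|^2}{2\mu}>\frac W2 .
\]
These inequalities persist for $\eta$ near $\hat\eta$. For such $\eta$ we have $U_k=A$ and $f_A(\theta_k)-f^*>W/2$, so \eqref{frozen} gives $w_\infty>W/4$. Thus the stalled set is open. Every $\eta<\tilde\eta$ is regular, so $\tilde\eta$ is not stalled. This proves (C2).

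Now let $\hat\eta$ be regular and stable. Choose $\gamma$ and $k$ such that \eqref{margin} holds and $w_k<\gamma g_*\min_ir_{k,i}$. Both conditions persist for nearby $\eta$. For such $\eta$, summing \eqref{stabdesc} gives
\[
r_{k,i}-r_i^*\le \frac{w_k}{2\gamma g_*}<\frac{r_{k,i}}2 .
\]
So a neighborhood of $\hat\eta$ is regular, and $\hat\eta\ne\tilde\eta$. A finite $\tilde\eta$ is therefore critical, or regular and unstable. In the first case Theorem \ref{thm:tri}(ii) gives (C3). \qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}
In all three parts $g_*=1$, except after the modification in (iii). We use two consequences of \eqref{ident}.

First, if $m=1$ and $g$ is convex, then $g_{k+1}\ge g_k-\delta_k$. So $g_k-r_k$ is non-decreasing, $r_k\le g_k$, and $\eta_k\le\eta$.

Second, if $f$ is convex, then $g_{k+1}^2\ge g_k(g_k-2\sum_i\delta_{k,i})$. This implies $g_{k+1}\ge g_k-2\sum_i\delta_{k,i}$, and hence
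\begin{equation}\label{stalltest}
\lim_{j\to\infty}g_j\ge g_k-2\sum_ir_{k,i}\qquad\text{for every }k.
\end{equation}

\medskip
(i) Here $g$ is convex, and $q=\sqrt f$ is a norm induced by an inner product. Take $\eta=1/L$. As $\lambda\to\infty$, $\theta_1/\lambda$ tends to $e'=e-\gamma He$ for some $\gamma>0$. Moreover
\[
\frac{g_1-r_1}{\lambda}=\frac{g(\theta_1)-g(\theta_0)-\langle\nabla g(\theta_0),\Delta_0\rangle}{\lambda}
\longrightarrow q(e')-\langle\nabla q(e),e'\rangle .
\]
The limit is positive by Cauchy--Schwarz, since $e$ and $e'$ are independent. For large $\lambda$ we get $g_k\ge g_1-r_1>1$ for all $k\ge1$. The run stalls, so $\tilde\eta\le1/L$.

At $\tilde\eta$, (C2) and $r_k\le g_k$ give $r^*\le g_*$. That run is therefore stable, and it is critical by Theorem \ref{thm:first}.

\medskip
(ii) Let $K$ be large, and take
\[
f(x,y)=x^2+Ky^2+\chi(y-x),\qquad \chi(0)=0,\quad \chi'(t)=\frac{t_+^2}{1+t_+},\qquad \theta_0=(\tfrac12,0).
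\]
Since $\chi''$ is continuous with values in $[0,1]$, $f$ has the stated properties. Up to and including the first index with $x_k<0$, either scheme has $y_k=0$ and follows the one-dimensional run for $x^2$.

Consider that one-dimensional run for $\eta<3/4$. Lemma \ref{lem:barrier} gives $r_k\ge1-\eta\sqrt5/2>1/7$. Also $x_{k+1}=(1-2\eta_k)x_k$ with $\eta_k\le\eta$, so $|x_k|\le1/2$. Let $O$ be the open set of $\eta\in(0,3/4)$ for which this run takes a negative value. Since $\eta_0=\eta/(1+2\eta/5)$,
\[
(5/8,3/4)\subset O\subset(1/2,3/4).
\]
Every $\eta\in(0,3/4)\setminus O$ is regular for $f$. In particular $\inf O$ is regular. It suffices to show that the left endpoint of each component of $O$ is a limit of stalled step sizes, for then $\tilde\eta=\inf O$.

Let $\eta\in O$, and let $j$ be the first index with $x_j<0$. In what follows, $C,C_1,\gamma,\gamma_1$ are positive constants independent of $K$ and $\eta$. All effective steps are at most $\eta g_0<1$. The effective steps at time $j$ and the energies at time $j+1$ are bounded below. Hence $|y_{j+1}|\ge\gamma x_j^2>0$ and $|x_{j+1}|\le3|x_j|$, so $x_{j+1}^2\le C_1|y_{j+1}|$.

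We claim the following for large $K$. If $k>j$ and $|y_l|\le1/K$ for all $l\le k$, then
\begin{equation}\label{cone}
|y_{k+1}|\ge\gamma_1K|y_k|\ge2|y_k|,\qquad x_{k+1}^2\le C_1|y_{k+1}| .
\end{equation}
Argue by induction on $k$. For $j<l\le k$ we have $x_l^2\le C_1|y_l|$, and therefore
\[
\chi'(y_l-x_l)\le C|y_l|,\qquad g_l\le C,\qquad \|p_l\|^2\le CK|y_l| .
\]
The doubling of $|y_l|$ gives $\sum_{j<l\le k}K|y_l|\le2$. So the energies at time $k+1$, and the effective steps at time $k$, are at least a constant $\gamma$ independent of $k$. Thus $|y_{k+1}|\ge(2\gamma K-C)|y_k|$ and $x_{k+1}^2\le C|y_k|$. This proves \eqref{cone} for large $K$.

Consequently $T(\eta)=\min\{k:|y_k|\ge1/K\}$ is finite on $O$. If $|y_T|=1/K$, then \eqref{cone} gives $g_{T+1}\ge\gamma_1\sqrt K$. For large $K$ the run then stalls, by \eqref{stalltest}.

Let $(a,a')\subset O$ with $a\notin O$, and suppose that $|y_T|>1/K$ throughout $(a,a')$. Then $T$ is locally constant there, hence constant. Letting $\eta\downarrow a$ contradicts the fact that $y_k=0$ for all $k$ at $\eta=a$. So $(a,a')$ contains a stalled step size, as required.

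\medskip
(iii) Put $v_j=x_j/\sqrt{1+x_j^2}$. The scheme reads
\[
r_{j+1}=\frac{r_j}{1+2\eta v_j^2},\qquad v_j(x_j-x_{j+1})=r_j-r_{j+1}.
\]
For $x_j>0$ it follows that
\[
0\le(r_{j+1}-x_{j+1})-(r_j-x_j)=(r_j-r_{j+1})\Big(\frac1{v_j}-1\Big)\le\frac{r_j}{2x_j^2}.
\]
Fix $k\ge1$, take $\eta=\eta^{(k)}:=\frac12x_0^{1/k}$, and let $x_0\to\infty$. Induction on $j\le k$ gives $r_j\sim x_0^{1-j/k}$ and $r_j-x_j\to0$. Hence $x_k\to1$ and $r_k\to1$, and then
\[
r_{k+1}\to0,\qquad x_{k+1}\to1-\sqrt2 .
\]
By \eqref{stalltest}, $\eta^{(k)}$ is stalled for large $x_0$.

The same limits show that $x_{k+1}$ is negative at $\eta^{(k)}$ and positive at $\eta^{(k+1)}$. So it vanishes at some intermediate $\hat\eta^{(k)}$. That run is constant from time $k+1$ on, hence regular.

Now fix such an $x_0$. The nonzero iterates of these $2N+1$ runs avoid some interval $[-\epsilon,\epsilon]$ with $\epsilon<1/2$. Add to $f''$ an even smooth function that is supported in $(-\epsilon,\epsilon)$, has integral zero, and is greater than $-2$. Keep $f$ unchanged outside the interval. The new $f$ is smooth, strongly convex and at least $-\epsilon^2$, its minimizer is $0$, and the $2N+1$ runs are unchanged.

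We can make $f''(0)$ so small that $\eta_jf''\le1$ near $0$, for all $j$ and all $\eta\le\eta^{(1)}$. For $\eta$ near $\hat\eta^{(k)}$, the iterates then move monotonically from $x_{k+1}\approx0$ toward $0$. The remaining loss of energy is
\[
\sum_{j>k}|g'(x_j)|\,|\Delta_j|=O(x_{k+1}^2),
\]
while $r_{k+1}$ stays bounded below. All these step sizes are therefore regular. \qed

\begin{thebibliography}{99}
\bibitem{AKZ} H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, \emph{The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions}, Optim. Lett. 16 (2022).
\bibitem{CV} P. L. Combettes and B. C. V\~u, \emph{Variable metric quasi-Fej\'er monotonicity}, Nonlinear Anal. 78 (2013).
\bibitem{FL} L. Feng and H. Liu, \emph{A generalized energy-based adaptive gradient method for optimization}, arXiv:2512.13537.
\bibitem{KNS} H. Karimi, J. Nutini and M. Schmidt, \emph{Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition}, ECML PKDD, 2016.
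\bibitem{LNTY} H. Liu, L. Nurbekyan, X. Tian and Y. Yang, \emph{Adaptive preconditioned gradient descent with energy}, arXiv:2310.06733.
\bibitem{LT} H. Liu and X. Tian, \emph{AEGD: Adaptive gradient descent with energy}, arXiv:2010.05109.
\bibitem{LT22} H. Liu and X. Tian, \emph{An adaptive gradient method with energy and momentum}, Ann. Appl. Math. 38 (2022), 183--222.
\bibitem{LSZ} X. Liu, J. Shen and X. Zhang, \emph{An efficient and robust SAV based algorithm for discrete gradient systems arising from optimizations}, arXiv:2301.02942.
\bibitem{NSH} M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee and M. Razaviyayn, \emph{Solving a class of non-convex min-max games using iterative first order methods}, NeurIPS, 2019.
\bibitem{ZZSL} S. Zhang, J. Zhang, J. Shen and G. Lin, \emph{An element-wise RSAV algorithm for unconstrained optimization problems}, arXiv:2309.04013.
\end{thebibliography}
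\end{document}
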